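# The Worst-Case Convergence Time of Self-triggered Network Coordination under Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jamming can delay a consensus network even when it cannot prevent agreement. We determine this delay for the edge-based self-triggered protocol of Senejohnny, Tesi and De Persis, in which links are attacked independently. Let $n$ be the number of nodes, $R$ the initial range, $\varepsilon$ the sensitivity, and $\Phi$ the Persistency-of-Communication bound on link outages. For $n\ge3$, $R\ge12\varepsilon$ and $\Phi\ge4\varepsilon$, the time after which all controls remain zero is, in the worst case over connected graphs, initial states and attacks, within absolute constant factors of

$$
nR+n^2\Phi\Big(\min\Big\{\frac R\varepsilon,\,n\Big\}+\max\Big\{0,\,\log_2\frac{R}{n\varepsilon}\Big\}\Big).
$$

The previous bound grows as $\varepsilon^{-2}$ and with the maximum degree. The formula contains a term $n^3\Phi$, which is caused by the dead zone of the controller. On a large barbell graph with $R$ of order $n\varepsilon$, this term is attained by a periodic jammer that blocks each link for only an $O(1/n)$ fraction of the time.

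## I. Introduction

Networked control systems depend on communication links that an adversary can disable. A guarantee of eventual agreement under such Denial-of-Service (DoS) attacks is useful only together with an estimate of the time that agreement takes. This paper is concerned with the best possible estimate for self-triggered consensus networks.

De Persis and Frasca [2] introduced self-triggered coordination with ternary controls. Using the DoS model of [3], Senejohnny, Tesi and De Persis studied attacks on a shared channel [4] and on individual links [1]. In [1], a Persistency-of-Communication (PoC) condition ensures that every outage ends within a time $\Phi$. The contribution of DoS to the convergence time is then bounded by $4d_{\max}\Phi\|x(0)\|^2/\varepsilon^2$. Later work treats randomized transmissions [5] and attacks on sensing and actuation [6]. The time bound in [6] is again proportional to the initial value of a quadratic Lyapunov function. We are not aware of lower bounds that show how far the estimate of [1] can be improved.

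The theory of linear averaging suggests that the answer should be of order $n^2\Phi\log(R/\varepsilon)$. Quadratic bounds hold for switching graphs when the weights are bounded away from zero [7]. For Metropolis weights, they hold on fixed graphs [8] and on graphs that are connected at every step [9]. A quadratic lower bound holds for a broad class of local averaging rules [10]. Quantized Metropolis consensus with random activation is also nearly quadratic [11].

We show that this prediction fails. The dead zone of the controller allows a jammer to make the network work sequentially, with one small disturbance travelling back and forth along a path. On a large barbell graph, the controls then keep switching for a time of order $n^3\Phi$. We also prove a matching upper bound, valid on every connected graph and independent of the degrees. Together with two examples on a path, these results give the order of the worst-case convergence time for all $n\ge3$, $R\ge12\varepsilon$ and $\Phi\ge4\varepsilon$.

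Several tools are borrowed. The analysis of gaps between sorted states comes from [7]. The bound on degrees along a shortest path is familiar from Metropolis walks [9], [12]. The logarithmic example is the usual slow diffusion mode, and the threshold dynamics on the barbell resemble Zhang's sandpile model [13].

Section II describes the protocol, and Section III the DoS model. Section IV contains the main results, which are discussed in Section V. Section VI illustrates the barbell construction, and Section VII concludes.

## II. Self-triggered consensus network

### A. System definition

Let $\mathcal G=(\mathcal I,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$, degree $d^i$ and state $x^i\in\mathbb R$. Fix a sensitivity $\varepsilon>0$. For a link $e=\{i,j\}$, define

$$
d_e:=d^i+d^j,\qquad D_e(t):=|x^j(t)-x^i(t)|,\qquad \Delta_e:=\frac{\varepsilon}{2d_e}\le\frac\varepsilon4 .
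$$

The protocol of [1] is

$$
\dot x^i=\sum_{j\in\mathcal N_i}u^{ij},\qquad u^{ij}=-u^{ji}. \tag{1}
$$

Each link makes its first transmission attempt at time $0$. An attempt at time $t$ has one of two outcomes.

1. If it succeeds and $D_e(t)\ge\varepsilon$, the link *fires*. It holds $u^{ij}=\operatorname{sign}(x^j(t)-x^i(t))$ for $D_e(t)/(2d_e)$ units of time, during which it is called *active*.
2. Otherwise, the link holds $u^{ij}=0$ for $\Delta_e$ units of time.

The next attempt takes place at the end of the hold. The *convergence time* $T_*$ is the first time after which no link is ever active.

### B. Basic properties

Let $\bar x$ be the average of the states, and put

$$
r:=\max_i x^i-\min_i x^i,\qquad V:=\frac12\sum_i(x^i-\bar x)^2 .
$$

The following facts are essentially contained in [1], [2].

**Lemma 1.** *An active link satisfies $D_e\ge\varepsilon/2$ and moves mass at unit rate from its higher endpoint to its lower endpoint. The average $\bar x$ is constant, $r$ is nonincreasing, and*

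$$
V\le\frac{nr^2}{8},\qquad \dot V=-\sum_{e\ \mathrm{active}}D_e\quad\text{a.e.} \tag{2}
$$

*Proof.* The difference $x^j-x^i$ changes at rate at most $d_e$. During a firing it therefore keeps its sign and at least half of its initial magnitude. Hence the largest state cannot increase and the smallest cannot decrease. Antisymmetry in (1) gives the conservation of $\bar x$ and the formula for $\dot V$. Finally, $V\le\frac12\sum_i(x^i-c)^2\le nr^2/8$, where $c$ is the midpoint of the extreme states. ∎

By (2), the state moves whenever some link is active. Thus $T_*$ is the time at which the state reaches its limit, as in [1].

## III. Network Denial-of-Service

### A. DoS characterization

Each link $e$ has its own sequence of DoS intervals, of the form $\{h\}\cup[h,h+\tau)$. An attempt fails exactly when it lies in one of them. Let $n^e(s,t)$ count the intervals that start in $[s,t]$, and let $\Xi^e(s,t)$ be the jammed part of $[s,t]$.

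**Assumption 1 (DoS frequency).** There are $\eta^e\ge1$ and $\tau_f^e>0$ such that $n^e(s,t)\le\eta^e+(t-s)/\tau_f^e$ for all $t\ge s\ge0$.

**Assumption 2 (DoS duration).** There are $\kappa^e\ge0$ and $\tau_d^e>1$ such that $|\Xi^e(s,t)|\le\kappa^e+(t-s)/\tau_d^e$ for all $t\ge s\ge0$.

Define

$$
\alpha^e:=\frac1{\tau_d^e}+\frac{\Delta_e}{\tau_f^e},\qquad
\Phi^e:=\frac{\kappa^e+(\eta^e+1)\Delta_e}{1-\alpha^e}.
$$

We call an attack *$\Phi$-admissible* if every link satisfies both assumptions with $\alpha^e<1$ and $\Phi^e\le\Phi$.

**Proposition 1 (PoC and convergence [1, Prop. 2, Thm. 2]).** *Under a $\Phi$-admissible attack, every failed attempt at a time $t$ is followed by a successful attempt on the same link in $[t,t+\Phi]$. Moreover, $T_*<\infty$ and $r(T_*)<(n-1)\varepsilon$.*

The estimate to be examined is [1, Lemma 1]:

$$
T_*\le\Big[\frac1\varepsilon+\frac{d_{\max}}{\varepsilon d_{\min}}+\frac{4d_{\max}}{\varepsilon^2}\Phi\Big]\|x(0)\|^2 . \tag{3}
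$$

We denote by $\mathcal T(n,\varepsilon,R,\Phi)$ the supremum of $T_*$ over connected graphs with $n$ nodes, initial states with $r(0)\le R$, and $\Phi$-admissible attacks.

### B. Examples

Divide time into *slots* $[k\theta,(k+1)\theta)$, where $\theta\ge\varepsilon$. Consider a link with $d_e\ge3$, so that $\Delta_e\le\theta/6$. The lower bounds use three patterns, listed with their parameters $(\eta,\kappa,\tau_f,\tau_d)$.

**(E1)** The pattern is periodic with period at least $2(\ell+1)\theta$, where $\ell\ge5$, and at most two slots per period are jammed. The parameters are $(2,\,2\theta,\,(\ell+1)\theta,\,\ell+1)$, and $\alpha^e\le7/36$.

**(E2)** Every other slot is jammed. The parameters are $(1,\,\theta/2,\,2\theta,\,2)$, and $\alpha^e\le7/12$.

**(E3)** Some or all slots are jammed, each except for its last $2\Delta_e$ units of time. The parameters are $(1,\,2\Delta_e,\,\theta,\,(1-2\Delta_e/\theta)^{-1})$, and $\alpha^e=1-\Delta_e/\theta$.

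In all three cases, substitution gives $\Phi^e\le4\theta$. A link that is never jammed satisfies any of these sets of constraints.

## IV. Convergence time under DoS

### A. An upper bound independent of the degrees

Throughout this subsection the attack is $\Phi$-admissible. The analysis has two steps. We first show that $V$ contracts while the range is large compared with $n\varepsilon$. We then bound the remaining time by means of a second Lyapunov function.

**Proposition 2 (Contraction).** *If $r:=r(s)\ge8n\varepsilon$, then*

$$
V(s)-V\Big(s+\Phi+\frac rn\Big)\ge\frac{r^2}{768\,n}. \tag{4}
$$

*Proof.* Call $[s,s+\Phi+r/n]$ the window. Sort the states at time $s$ as $y_1\le\dots\le y_n$, and put $\gamma_q:=y_{q+1}-y_q$. Let $L_q$ consist of the first $q$ nodes in this order, and let $U_q$ consist of the others. Let $F_q(t)$ be the total time for which links between $L_q$ and $U_q$ are active in $[s,t]$, summed over those links.

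By Lemma 1, a lowest node of $U_q$ can lose mass only through links to $L_q$. A symmetric statement holds for a highest node of $L_q$. Hence

$$
\min_{i\in U_q}x^i(t)\ge y_{q+1}-F_q(t),\qquad \max_{i\in L_q}x^i(t)\le y_q+F_q(t). \tag{5}
$$

Call gap $q$ *worn* if $F_q$ reaches $\gamma_q/4$ within the window, and *intact* otherwise. As long as $F_q\le\gamma_q/4$, the endpoints of every link between $L_q$ and $U_q$ lie on opposite sides of the middle half of $[y_q,y_{q+1}]$. These middle halves do not overlap. By (2), the decrease of $V$ is therefore at least

$$
\sum_{q\ \mathrm{worn}}\frac{\gamma_q}{2}\cdot\frac{\gamma_q}{4}.
$$

If the worn gaps have total length at least $r/2$, this sum is at least $r^2/(32n)$ by the Cauchy–Schwarz inequality, and (4) follows.

Suppose instead that the intact gaps have total length greater than $r/2$. Take a shortest path from the first node in the order to the last. Every node of $\mathcal G$ is adjacent to at most three nodes of this path, so its links satisfy $\sum_e d_e\le6n$.

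For a link $e$ of the path, let $z_e$ be the sum of $\gamma_q/2$ over the intact gaps for which $e$ joins $L_q$ to $U_q$. By (5), $D_e\ge z_e$ throughout the window. The path crosses every gap, so $\sum_e z_e\ge r/4$. Links with $z_e<\varepsilon$ contribute less than $n\varepsilon\le r/8$ to this sum. The remaining links form a set $P$ with $\sum_{e\in P}z_e\ge r/8$.

Each $e\in P$ is active in the window for a time at least

$$
\min\Big\{\frac{z_e}{2d_e},\ \frac r{2n}\Big\}.
$$

Indeed, if $e$ makes no attempt in $[s,s+r/(2n))$, it is active throughout that interval, because inactive holds last at most $\varepsilon/4$. Otherwise, Proposition 1 gives a successful attempt in $[s,s+r/(2n)+\Phi]$. That attempt starts a firing of length at least $z_e/(2d_e)$, with at least $r/(2n)$ of the window remaining.

Put $\lambda:=r/(48n)$. Both $z_e^2/(2d_e)$ and $z_er/(2n)$ are at least $\lambda z_e-\lambda^2d_e/2$. By (2), the decrease of $V$ is at least

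$$
\sum_{e\in P}\Big(\lambda z_e-\frac{\lambda^2d_e}{2}\Big)\ge\frac{\lambda r}{8}-3n\lambda^2=\frac{r^2}{768\,n}.\qquad ∎
$$

Near the dead zone, a firing at a node of degree $d$ may decrease $V$ by only about $\varepsilon^2/d$. This is the origin of the factor $d_{\max}$ in (3). To remove it, we use a function that decreases faster where many states are close together.

**Proposition 3 (Termination).** *If $r(s_0)\le\varrho$ and $\varepsilon\le\varrho\le8n\varepsilon$, then*

$$
T_*\le s_0+55\,n^2(\Phi+\varepsilon)\,\frac\varrho\varepsilon .
$$

*Proof.* Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(z)=\max\{-4\varepsilon,\min\{z,4\varepsilon\}\}$. Put

$$
W:=\sum_{i<j}\varphi(x^i-x^j).
$$

Then $W\ge0$ and $W(s_0)\le2\varepsilon n^2\varrho$. Since $\varphi'$ is nondecreasing, Lemma 1 gives

$$
\dot W=-\sum_{\{i,k\}\ \mathrm{active}}\ \sum_{j\in\mathcal I}\big|\varphi'(x^i-x^j)-\varphi'(x^k-x^j)\big| . \tag{6}
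$$

Starting from $s_0$, divide time into windows of length $\Phi+\varepsilon$. We count those that end by $T_*$. Call a window *heavy* if its active time, summed over all links, is at least $\varepsilon/16$. Call it *light* otherwise.

A heavy window decreases $V$ by at least $\varepsilon^2/32$. By (2), the number of heavy windows is at most $4n\varrho^2/\varepsilon^2\le32n^2\varrho/\varepsilon$.

Consider a light window that starts at $s$. Every node moves by less than $\varepsilon/16$ in it. Every link makes an attempt in $[s,s+\varepsilon/4]$, and hence a successful one in $[s,s+\varepsilon/4+\Phi]$. If that attempt starts a firing, the firing ends inside the window, since the window is light.

The window contains at least one complete firing. Otherwise, activity would be confined to its first and last $\varepsilon/16$ units of time. In between, the state would be constant and every link would make a successful attempt without firing. All $D_e$ would then be below $\varepsilon$, giving $T_*\le s+\varepsilon/16$, a contradiction.

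Among the endpoints of links with a complete firing in the window, choose a node $i$ of largest degree. Every complete firing at $i$ lasts at least $\varepsilon/(4d^i)$. A link at $i$ with $D_e(s)\ge2\varepsilon$ has $D_e\ge\varepsilon$ throughout the window, so it has a complete firing. Because the window is light, there are fewer than $d^i/4$ such links. Thus at least $3d^i/4$ neighbors of $i$ stay within $3\varepsilon$ of $x^i$ throughout the window.

During a complete firing of a link $\{i,k\}$ we have $|x^i-x^k|\ge\varepsilon/2$. Each of those neighbors then contributes at least $\varepsilon/2$ to the inner sum in (6). Consequently, $W$ decreases by at least

$$
\frac{3d^i}{4}\cdot\frac\varepsilon2\cdot\frac{\varepsilon}{4d^i}=\frac{3\varepsilon^2}{32}.
$$

There are therefore at most $22n^2\varrho/\varepsilon$ light windows. Adding the heavy windows and one final incomplete window proves the claim. ∎

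For $k\ge1$, define

$$
g_n(k):=\min\{k,n\}+\max\{0,\log_2(k/n)\}.
$$

**Theorem 1 (Upper bound).** *For every connected graph, every $\Phi$-admissible attack and every initial state with $r(0)\le R$, where $R\ge\varepsilon$,*

$$
T_*\le768\,nR+440\,n^2(\Phi+\varepsilon)\,g_n(R/\varepsilon).
$$

*Proof.* Apply Proposition 2 on consecutive windows until the range is at most $8n\varepsilon$. By (2) and (4), at most $384n^2$ of these windows start with range in $(\varrho/2,\varrho]$. Each of them has length at most $\Phi+\varrho/n$.

Sum over the values $\varrho=2^{-j}R$, $j\ge0$, that exceed $8n\varepsilon$. The total length is at most

$$
768\,nR+384\,n^2\Phi\max\{0,\log_2(R/(n\varepsilon))\}.
$$

Proposition 3, with $\varrho=\min\{R,8n\varepsilon\}$, bounds the remaining time. ∎

### B. A cubic lower bound

Fix integers $\ell\ge5$ and $m\ge10^4\ell$. The barbell graph $\mathcal B(m,\ell)$ consists of two cliques $A\cup\{a\}$ and $B\cup\{b\}$, with $|A|=|B|=m$, joined by the path $a,v_0,\dots,v_\ell,b$. It has $n=2m+\ell+3$ nodes. Rescaling state and time by the same factor, we take $\varepsilon=1$ in the construction.

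We group the links as follows.

- For $1\le k\le\ell$, *gate $k$* is the link $\{v_{k-1},v_k\}$. It has $d_e=4$.
- *Gate $0$* consists of the links from $A$ to $a$, and *gate $\ell+1$* of the links from $b$ to $B$. These are the *clique gates*, and their links have $d_e=2m+1$.
- The *connectors* are $\{a,v_0\}$ and $\{v_\ell,b\}$. They have $d_e=m+3$.

The nodes of $A$ will start at a common value, as will those of $B$, and the links of a gate will be jammed together. By symmetry, the links of a gate then fire together, and links inside $A$ or $B$ never fire. The network behaves as the chain

$$
\text{gate }0,\ \text{connector},\ \text{gate }1,\ \dots,\ \text{gate }\ell,\ \text{connector},\ \text{gate }\ell+1 .
$$

The *drop* of an element of this chain is the state at its end nearer to $A$, minus the state at its other end.

**The attacks.** Visit the gates in the periodic order

$$
1,2,\dots,\ell,\ell+1,\ell,\dots,1,0,1,2,\dots
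$$

Each visit is a *stage*. A *pass* consists of $\ell+1$ consecutive stages, the last of which visits a clique gate.

For the *sweeping jammer*, each stage is one slot of length $\theta\ge1$. In that slot, the gate of the next stage is jammed and every other link is free.

The *throttling jammer* differs only in that each stage of a clique gate begins with $K:=\lfloor m/20\rfloor$ additional slots. In these slots only the adjacent connector is jammed, following (E3).

Under both attacks the gates follow (E1). Both are therefore $4\theta$-admissible.

**The initial state.** Put

$$
\bar p:=1.05,\qquad \pi_1:=\frac{28}{29},\qquad \pi_\ell:=\frac{30}{29},
$$

and let $\pi_k:=1$ for all other $k\in\{1,\dots,\ell+1\}$. Choose the initial drops as follows.

| Element | Initial drop |
|---|---|
| gate $0$ | $\frac78\bar p$ |
| gate $1$ | $\pi_1\bar p$ |
| gate $k$, $2\le k\le\ell$ | $(\pi_k-\pi_{k-1}/8)\bar p$ |
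| gate $\ell+1$ | $(1-\pi_\ell/16)\bar p$ |
| each connector | $1-1/m$ |

Gate 1 has a drop between $1$ and $1.02$. All other drops lie in $(0,1)$. In particular, $r(0)\le1.02(\ell+4)\le2\ell$.

**The effect of a firing.** By (1), a firing that starts at a drop $p\ge1$ contributes the following changes.

- A gate $k\in\{1,\dots,\ell\}$ lowers its own drop by $p/4$ and raises both adjacent drops by $p/8$.
- A clique gate lowers its own drop by $p/4+p/(8m+4)$. It raises the drop of its connector by $p/4-p/(8m+4)$.
- A connector moves the mass $\mu=p/(2m+6)$. This lowers its own drop by $2\mu$ and raises both adjacent drops by $\mu$.

A drop is lowered only by the element's own firings. Hence all drops stay positive, and connector drops never fall below $1-1/m$.

Suppose that a connector begins a stage with a drop below 1, and that the gates raise this drop by a total of $y$ during the stage. The mass $\mu$ that the connector moves in the stage then satisfies

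$$
\mu\le\frac y2+\frac1{2m}. \tag{7}
$$

If its drop is again below 1 at the end of the stage, then

$$
\Big|\mu-\frac y2\Big|\le\frac1{2m}. \tag{8}
$$

Let $p_k^j$ be the drop of the $k$-th gate of pass $j\ge1$ at the beginning of its stage. We call it a *peak*. Call a stage *regular* if the following conditions hold:

- the visited gate fires exactly once, at its peak, and no other gate fires;
- at the end of the stage, no link is active and both connector drops are below 1.

Write $\bar k:=\ell+1-k$. For $k\le\ell$, the $k$-th gate of a pass was the $\bar k$-th gate of the previous pass. If all earlier stages are regular with peaks at most $1.1$, then

$$
\begin{aligned}
p_1^j&=\tfrac{13}{16}\,p_\ell^{j-1}+\tfrac18\,p_{\ell+1}^{j-1}+\omega_1^j,\\
p_k^j&=\tfrac34\,p_{\bar k}^{j-1}+\tfrac18\big(p_{\bar k+1}^{j-1}+p_{k-1}^j\big),\qquad 2\le k\le\ell-1,\\
p_\ell^j&=\tfrac{13}{16}\,p_1^{j-1}+\tfrac18\big(p_2^{j-1}+p_{\ell-1}^j\big)+\omega_\ell^j,\\
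p_{\ell+1}^j&=\tfrac78\,p_{\ell+1}^{j-2}+\tfrac1{16}\big(p_1^{j-1}+p_\ell^j\big)+\omega_{\ell+1}^j,
\end{aligned} \tag{9}
$$

with $|\omega_k^j|\le2/m$.

To obtain (9), add the changes in a gate's drop since its previous visit. An interior gate retains $3/4$ of its previous peak, after which one of its neighbors fires twice. This gives the second line. For the other lines, (8) supplies two rules, valid up to the errors:

- When gate 1 or $\ell$ fires at $p$, the connector moves $p/16$. The gate thus retains $13p/16$, and the clique gate gains $p/16$.
- When a clique gate fires at $p$, the connector moves $p/8$. The clique gate thus retains $7p/8$, and gate 1 or $\ell$ gains $p/8$.

Each line uses (8) at most three times. The corrections $p/(8m+4)$ contribute at most $0.21/m$, so the total error is below $2/m$.

The initial drops are chosen so that (9) also holds in the first two passes, with the convention

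$$
p_k^{-1}=p_k^0=\bar p\,\pi_k. \tag{10}
$$

Without errors, $p_k^j=\bar p\,\pi_k$ is a stationary solution of (9). The errors enter only at the ends of the chain, and the next lemma shows that they accumulate slowly. Put $J:=\lfloor10^{-5}m\ell\rfloor$, which is at least 2.

**Lemma 2.** *Suppose that (10) holds, and that (9) holds with $|\omega_k^j|\le2/m$ up to some index $(j,k)$ in lexicographic order, where $j\le J$. Then, up to that index,*

$$
|p_k^j-\bar p\,\pi_k|\le0.005. \tag{11}
$$

*Proof.* See the Appendix. ∎

**Proposition 4 (Sequential firing).** *Under either jammer, all stages of the first $J$ passes are regular.*

*Proof.* We use induction on the stages. Suppose that all earlier stages are regular and that their peaks satisfy (11). Then (9) holds for the current peak, so Lemma 2 gives (11) for it too. All these peaks lie in $(1,1.1)$. Moreover, $p_1^j<1.02$ and $p_{\ell+1}^j\le1.055$.

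Consider the current stage up to the first unscheduled gate firing, if there is one. This means a firing of another gate, or a second firing of the visited gate. We bound the drop of each gate from the end of its latest firing, or from time 0, until the start of the stage that precedes its next visit. The firing rules and (7) give the following bounds.

| Gate | Bound on its drop |
|---|---|
| $2,\dots,\ell-1$ | $\frac34(1.1)+\frac18(1.1)<0.97$ |
| $1$ or $\ell$, after firing first in a pass | $\frac{13}{16}(1.02)+\frac18(1.1)+\frac2m<0.97$ |
| $1$ or $\ell$, after firing $\ell$-th in a pass | $\frac{13}{16}(1.1)+\frac2m<0.9$ |
| clique gate | $\frac78(1.055)+\frac1{16}(1.02)+\frac2m<0.99$ |

In the stage that precedes its next visit, a gate is jammed, except during the additional slots of the throttling jammer. In each additional slot the connector starts at most two firings, because its free interval has length $2\Delta_e$. Its drop is below $1.3$. Over all $K$ slots it therefore moves at most $1.3K/m\le0.065$. The waiting gate, whose drop was below $0.9$, stays below 1.

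Thus no unscheduled gate firing occurs. Nothing moves before the visited gate makes its first attempt, so that gate fires at its peak. The attempt occurs within $1/8$ of the start of the stage, and the firing lasts less than $0.14$.

Once that firing has ended and the connector is free for the rest of the stage, the connector makes an attempt within $1/m$. It then fires without pause until its drop is below 1. By (7), its total active time is below $0.14$. All activity therefore ends within $1/2$ of the start of the last slot of the stage. Since $\theta\ge1$, the stage is regular. ∎

We now return to an arbitrary $\varepsilon$.

**Theorem 2 (Lower bound on the barbell).** *Let $\ell\ge5$, $m\ge10^4\ell$ and $\theta\ge\varepsilon$. On $\mathcal B(m,\ell)$ there are an initial state with $r(0)\le2\ell\varepsilon$ and two periodic $4\theta$-admissible attacks with the following properties.*

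*(i) The sweeping jammer blocks each link for at most a fraction $1/(\ell+1)$ of each period, and*

$$
T_*\ge10^{-6}\,m\ell^2\theta .
$$

*(ii) Under the throttling jammer,*

$$
T_*\ge10^{-8}\,m^2\ell\,\theta .
$$

*Proof.* By Proposition 4, a gate fires after $J-1$ complete passes. Since $10^{-5}m\ell\ge2.5$, we have $J-1\ge2\cdot10^{-6}m\ell$. A pass lasts $(\ell+1)\theta$ under the sweeping jammer, and at least $K\theta\ge m\theta/21$ under the throttling jammer. ∎

For $\ell$ proportional to $m$, both bounds are of order $n^3\Phi$, where $\Phi=4\theta$.

### C. The worst-case convergence time

The logarithmic term of Theorem 1 is attained on a path.

**Proposition 5 (Slow diffusion).** *Let $n\ge3$ and $n^8\varepsilon\le\rho\le\theta/2$. On the path with $n$ nodes, there are an initial state with $r(0)\le2\rho$ and a $4\theta$-admissible attack such that*

$$
T_*\ge\theta\Big\lfloor\frac{n^2}{20}\ln\frac\rho\varepsilon\Big\rfloor .
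$$

*Proof.* In slot $k\ge0$, leave the link $\{i,i+1\}$ free if $i\equiv k\pmod2$, and jam it otherwise. This is pattern (E2). Let $M_k$ be the matrix that averages the endpoints of each free link.

Define $w_i^k:=\cos(\pi\iota/n)$, where $\iota$ is the element of $\{i-1,i\}$ whose parity differs from that of $k$. The addition formula for cosines gives

$$
M_kw^k=\cos(\pi/n)\,w^{k+1},
$$

including at unpaired end nodes. Also, $w_1^k-w_n^k\ge1$. Take $x(0)=\rho w^0$.

In each slot, a free link makes an attempt within $\varepsilon/4$ and fires without pause until $D_e<\varepsilon$. Its disagreement starts at no more than $2\rho$ and decreases at rate 2. By induction, no link is active at the end of a slot, and

$$
\|x((k+1)\theta)-M_kx(k\theta)\|_\infty\le\varepsilon/2 .
$$

The matrices $M_k$ are nonexpansive in this norm. Hence

$$
r(k\theta)\ge\rho\cos^k(\pi/n)-k\varepsilon .
$$

Put $y:=\rho/\varepsilon$ and $k:=\lfloor n^2\ln y/20\rfloor$. Since $\cos(\pi/n)\ge e^{-10/n^2}$, the first term is at least $\varepsilon\sqrt y$. Since $n^2\le y^{1/4}$ and $\ln y\le4y^{1/4}$, we have $k\le\sqrt y/5$. Thus $r(k\theta)>n\varepsilon$, and Proposition 1 gives $T_*>k\theta$. ∎

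Combining the upper bound with these examples gives the main result.

**Theorem 3 (Worst-case convergence time).** *There are absolute constants $c,C>0$ such that, for all $n\ge3$, $R\ge12\varepsilon$ and $\Phi\ge4\varepsilon$,*

$$
c\,\big[nR+n^2\Phi\,g_n(R/\varepsilon)\big]\ \le\ \mathcal T(n,\varepsilon,R,\Phi)\ \le\ C\,\big[nR+n^2\Phi\,g_n(R/\varepsilon)\big].
$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, put $\theta:=\Phi/4$. We show that each of the three terms is $O(\mathcal T)$, with absolute constants.

*1) The term $n^2\Phi\min\{R/\varepsilon,n\}$.* Suppose first that $n\ge2\cdot10^5$. Let $\ell$ be the largest integer such that $n-\ell$ is odd and

$$
\ell\le\min\Big\{\frac R{2\varepsilon},\ \frac n{3\cdot10^4}\Big\}.
$$

Then $\ell\ge5$, and $\ell$ is at least two thirds of this minimum. Moreover, $m:=(n-\ell-3)/2\ge n/3\ge10^4\ell$. Theorem 2(ii) gives the claim.

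For smaller $n$, the term is $O(\Phi)$. Use the attack of Proposition 5 on a path. Let the initial state have a jump of $\varepsilon$ across a link that is jammed in the first slot, and be constant on either side. Then $T_*\ge\theta$.

*2) The term $nR$.* If $R<4n\varepsilon$, then $nR\le n^2\Phi$, and step 1 applies. Otherwise, take an unjammed path with its first $\lfloor n/2\rfloor$ nodes at $R$ and the others at $0$. The average is at most $R/2$, so by Proposition 1 all final states are at most $3R/4$. A mass of at least $\lfloor n/2\rfloor R/4$ must cross one link, at rate at most 1. Hence $T_*\ge nR/12$.

*3) The term $n^2\Phi\log_2(R/(n\varepsilon))$, for $R>n\varepsilon$.* Put $\rho:=\min\{R,\theta\}/2$. Since $\log_2z\le z$,

$$
\log_2\frac R{n\varepsilon}\le\log_2\frac{2\rho}\varepsilon+\frac R{n\theta}.
$$

The second summand contributes $4nR$, which is covered by step 2. If $\rho\ge n^8\varepsilon$, the first is covered by Proposition 5. Otherwise, it is at most $1+8\log_2n=O(n)$ and is covered by step 1. ∎

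## V. Discussion and extensions

### A. How far the earlier estimate can be improved

The dynamics are invariant under translation, so we may center the initial state. Put $k:=R/\varepsilon$. In the worst case over graphs and initial states, the DoS term in (3) is of order $n^2\Phi k^2$. Under the hypotheses of Theorem 3, the factor $k^2$ can be replaced by $g_n(k)$, at the price of the unavoidable term $nR$. No further improvement in order is possible. The earlier DoS term is thus sharp for bounded $k\ge12$, whereas the true dependence is linear up to $k=n$ and logarithmic beyond it.

The expression $\Phi\|x(0)\|^2/\varepsilon^2$ is nevertheless attained by mild attacks. The centered barbell state satisfies $\|x(0)\|^2\le n\ell^2\varepsilon^2\le3m\ell^2\varepsilon^2$. With $\Phi=4\theta$, Theorem 2(i) gives

$$
T_*\ge10^{-8}\,\frac{\Phi\,\|x(0)\|^2}{\varepsilon^2}.
$$

Here the duty cycle of each link is at most $1/(\ell+1)$, which can be made arbitrarily small. In contrast, the bound for $R\ll n\varepsilon$ in Theorem 3 uses the throttling jammer, whose parameter $\alpha^e$ on the connectors is close to one.

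### B. Comparison with classic averaging bounds

Proposition 2 shows that the quadratic behavior of Metropolis averaging persists for this protocol under every admissible attack, as long as $r\ge8n\varepsilon$. The cubic term arises below that level. There, a link with $D_e<\varepsilon$ can satisfy PoC by transmitting successfully while doing no work. The sweeping jammer only needs to delay the single gate whose drop exceeds the threshold.

The cubic bound concerns $T_*$, the quantity estimated in (3). It does not concern the first entry into the set $\{r<(n-1)\varepsilon\}$, since the barbell example starts inside that set. The slow motion is not negligible relative to the initial range, however. Each firing of gate 0 lowers the nodes of $A$ by at least $\varepsilon/(4m+2)$. Over the first $J$ passes, they descend by a small but fixed fraction of $r(0)$.

### C. Genuine transmission failures

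The proof of Theorem 1 uses the attack model only through the PoC property. It applies to any failure process in which a failed attempt is followed by a successful one within time $\Phi$. In particular, it covers combinations of malicious and genuine losses of the kind considered in [1, Sec. V-C], whenever they have this property.

## VI. A numerical example

Table I follows the disturbance as it reaches the clique $B\cup\{b\}$ and turns back. The entries are computed from the firing rules for the stationary solution of (9), with $\varepsilon=1$ and the $O(1/m)$ terms omitted.

**Table I. Drops at the end of consecutive stages**

| Gate that has fired | Gate $\ell-1$ | Gate $\ell$ | Gate $\ell+1$ |
|---|---|---|---|
| $\ell-2$ | **1.050** | 0.955 | 0.982 |
| $\ell-1$ | 0.788 | **1.086** | 0.982 |
| $\ell$ | 0.923 | 0.883 | **1.050** |
| $\ell+1$ | 0.923 | **1.014** | 0.919 |
| $\ell$ | **1.050** | 0.824 | 0.982 |
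| $\ell-1$ | 0.788 | 0.955 | 0.982 |

A bold entry exceeds the threshold and belongs to the gate that is being jammed. The clique gate removes about twice as much mass as the arriving disturbance brings. This pushes gate $\ell$ above the threshold again and starts the return pass. In the last row, the disturbance has moved on to gate $\ell-2$, and the last two drops are back at their starting values.

## VII. Concluding remarks

For $n\ge3$, $R\ge12\varepsilon$ and $\Phi\ge4\varepsilon$, we determined the worst-case convergence time of the protocol of [1] up to absolute constants. It has three components: the transport time $nR$, a diffusion time that is logarithmic in the accuracy, and a dead-zone time that grows to $n^3\Phi$.

The constants have not been optimized, and the barbell construction as proved requires more than $10^5$ nodes. It also uses degrees of order $n$. Whether cubic convergence times occur on graphs of bounded degree remains open.

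## Appendix

*Proof of Lemma 2.* Put $\xi:=(\ell-1)/2\ge2$. Define $\xi_k:=k-(\ell+1)/2$ for $1\le k\le\ell$, and $\xi_{\ell+1}:=\xi$. For $j\ge-1$, let

$$
Z_k^j:=\pi_k(\xi_k^2+j+2)+c_k,
$$

where

$$
c_1:=\frac\xi5,\qquad c_k:=-\frac27\xi_k\ \ (2\le k\le\ell-1),\qquad c_\ell:=-\frac\xi5,\qquad c_{\ell+1}:=2\xi .
$$

All $Z_k^j$ are positive. For $1\le k\le\ell$, we have $\xi_{\bar k}=-\xi_k$, $c_{\bar k}=-c_k$ and $\pi_k+\pi_{\bar k}=2$.

Substitute $Z$ into (9) without the error terms, and subtract each right-hand side from its left-hand side. In the order of the four lines, the residuals are

$$
\frac9{80}\xi+\pi_1,\qquad
\frac12+\frac{\pi_{\bar k+1}}8,\qquad
\frac{11}{80}\xi+\frac{13}{16}\pi_1-\frac18,\qquad
\frac\xi4+\frac74+\frac{\pi_1}{16}.
$$

They are all positive, and those of the three lines that contain errors are at least $\xi/10$. The corresponding residuals of $20Z/(m\xi)$ are therefore at least $2/m$.

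The coefficients in (9) are nonnegative, and each peak is expressed through lexicographically earlier peaks. The sequence $\bar p\,\pi_k$ solves the equations without errors. Induction from (10) gives

$$
|p_k^j-\bar p\,\pi_k|\le\frac{20}{m\xi}Z_k^j .
$$

Since $\xi\ge2$, we have $Z_k^j\le2.04\,\xi^2+1.04(j+2)$. Hence

$$
|p_k^j-\bar p\,\pi_k|\le41\,\frac\xi m+21\,\frac{j+2}{m\xi}.
$$

Finally, $\xi/m\le5\cdot10^{-5}$, $\xi\ge0.4\,\ell$ and $J+2\le2\cdot10^{-5}m\ell$. For $j\le J$, the right-hand side is at most $62\cdot5\cdot10^{-5}<0.005$. ∎
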